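\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\flip}{\mathit{flip}}
\newcommand{\Bf}{\mathit{Bf}}
\newcommand{\bb}{\mathbf{b}}

\title{A Short Proof of the Equivalence between Harmonic Periodic Scheduling
and Height-Divisible 2D Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} Periodic Scheduling, Harmonic Periods,
Height-Divisible 2D Packing, Digit Reversal.

\begin{abstract}
We consider non-preemptive, strictly periodic jobs with harmonic periods on one
machine. Grus, Hanen, and Hanz\'alek showed that feasible schedules, after a
shift of the time origin, correspond to feasible height-divisible packings of
rectangles through explicit digit-reversal formulas. We give a shorter proof of
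this theorem, with the same formulas and no additional assumption. One bijection
from the hyper-period to the bin sends the time used by each job exactly onto
the rectangle of that job. Bijections preserve disjointness, so both directions
follow together, without any analysis of how two jobs or two rectangles collide.
\end{abstract}

\section{INTRODUCTION AND RELATED WORK}
\label{sec:intro}

Time-triggered networks in cars and aircraft send their messages according to a
table that is computed in advance and then repeated. Building the table for one
channel is a Periodic Scheduling Problem ($PSP$) on a single machine. This paper
concerns the case in which the jobs are non-preemptive, recur at exact
intervals, and have harmonic periods, meaning that each period divides the next.
Deciding feasibility is strongly NP-complete even in this case \cite{cai}, and
several solution methods work with a spatial representation of the schedule.

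In \cite{eisenbrand}, schedules are represented by bin trees, which record how
the time windows used by jobs of different periods are nested. In
\cite{lukasiewycz}, FlexRay scheduling with periods that are powers of two is
transformed into a special 2D packing problem. The transformation was extended
to all harmonic periods in \cite{hanen2020}. It appears as Theorem~1 of
\cite{grus2024}, where the target is named height-divisible 2D ($HD2D$) packing.
The theorem is used without a new proof for chains of tasks in \cite{grus2025}
and for parallel resources in \cite{hanen2026}.

The two proofs that we know for general harmonic periods, in \cite{hanen2020}
and \cite{grus2024}, follow the same plan. One lemma characterizes the collision
of two jobs, another characterizes the collision of two rectangles, and a third
collects arithmetic rules for a digit reversal called flip. Each kind of
collision is then converted into the other by a separate calculation, in which
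flips of different lengths are composed.

Our starting point is an illustration in Section~3.2 of \cite{grus2024}, which
also appears in \cite{grus2025}. A sample schedule is cut into rows, the rows
are reordered by reversing the digits of their indices, and the jobs become
rectangles. The authors of \cite{grus2024} treat this as an observation about
one example and base their proof on a different argument. The reason that the
reordering always works is classical: digit reversal sends residue classes to
intervals. This is the basic property of van der Corput sequences, used for
instance in \cite{halton}; see \cite{faure} for a survey that includes mixed
bases. Thus the theorem, the reordering, and this property are all due to
others. What we add is the proof that combines them:
\begin{itemize}
\item We reduce the arithmetic to one identity about a single row permutation,
which serves all periods simultaneously. See Lemma~\ref{lem:rows}.
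\item We deduce the full theorem by comparing each job with its own rectangle.
Neither collision lemma is needed, and the converse requires no separate
argument. See Section~\ref{sec:equivalence}.
\end{itemize}
The proof is self-contained and uses only the existence and uniqueness of
mixed-radix expansions.

\section{PROBLEM DEFINITION}
\label{sec:definition}

We keep the notation of \cite{grus2024} and write $[N]=\{0,\dots,N-1\}$. Given
positive integers $w$ and $\bb=(b_1,\dots,b_{r-1})$, put
\[
B_k=b_1\cdots b_k,\qquad T_k=wB_k,\qquad H=B_{r-1},\qquad H_k=H/B_k
\qquad(0\le k<r),
\]
with $B_0=1$. An instance $I$ consists of jobs $J_1,\dots,J_n$, where $J_i$ has
a positive integer processing time $p_i$ and period $T_{\alpha_i}$. Some job
$J_f$ has the least period $T_0=w$. Every period divides the hyper-period $wH$.

A schedule chooses start times $s_i\in[0,T_{\alpha_i})$. The occurrences of
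$J_i$ are the intervals $[s_i,s_i+p_i)+qT_{\alpha_i}$ for $q\in\mathbb{Z}$, and
the schedule is \emph{feasible} if no two occurrences overlap. Allowing only
$q\ge0$ gives the same notion, since an overlap recurs every $wH$ time units.
Write
\[
s_i=u_i+v_iw,\qquad 0\le u_i<w,\qquad v_i\in[B_{\alpha_i}].
\]
We call the schedule \emph{aligned} if $u_i+p_i\le w$ for every $i$.

As in \cite{grus2024}, moving the time origin to a start of $J_f$ makes any
feasible schedule aligned. Indeed, an occurrence of $J_f$ then begins at every
multiple of $w$, so no occurrence can have a multiple of $w$ in its interior.

The window $[mw,(m+1)w)$ is called \emph{row} $m$. In an aligned schedule, $J_i$
occurs once in each row $m\equiv v_i\pmod{B_{\alpha_i}}$ and stays inside that
row. Within $[0,wH)$, it therefore occupies the set
\begin{equation}
S_i=\{u+mw:\ u_i\le u<u_i+p_i,\ \ m\in[H],\ \ m\bmod B_{\alpha_i}=v_i\}.
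\label{eq:S}
\end{equation}
By periodicity, an aligned schedule is feasible if and only if $S_1,\dots,S_n$
are pairwise disjoint.

\section{2D PACKING AND PERIODIC SCHEDULING}
\label{sec:packing}

We define the packing instance, show the reordering of rows on an example, and
then state and prove the equivalence.

\subsection{The Associated Height-Divisible Packing Problem}

The instance $\phi(I)$ has a bin of width $w$ and height $H$ and, for each job
$J_i$, a rectangle of width $p_i$ and height $h_i=H_{\alpha_i}$. A
\emph{height-divisible packing} places each rectangle inside the bin, with its
lower left corner $(x_i,y_i)$ at an ordinate divisible by $h_i$. Equivalently,
\[
0\le x_i\le w-p_i,\qquad y_i/h_i\in[B_{\alpha_i}].
\]
The packing is \emph{feasible} if the interiors of the rectangles do not meet.
All $y_i$ and $h_i$ are integers, so we may regard the bin as $[0,w)\times[H]$
and the $i$-th rectangle as
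\begin{equation}
R_i=\{(x,y)\in[0,w)\times[H]:\ x_i\le x<x_i+p_i,\ \ y_i\le y<y_i+h_i\}.
\label{eq:R}
\end{equation}
The packing is feasible if and only if $R_1,\dots,R_n$ are pairwise disjoint.
Everything below holds whether the $s_i$ and $x_i$ are taken to be real numbers
or integers.

\subsection{An Example}

Figure~\ref{fig:example} shows five jobs for $w=4$ and $\bb=(2,3)$. Their
periods are $4,8,8,24,24$, their processing times are $1,2,1,2,1$, and their
start times are $0,1,7,5,11$. We move row $m=d_1+2d_2$, where $d_1\in[2]$ and
$d_2\in[3]$, to height $3d_1+d_2$. Job $J_3$ uses the rows with $d_1=1$, namely
$1,3,5$, and these arrive at the consecutive heights $3,4,5$.

\begin{figure}[ht]
\centering
\begin{tabular}{c|cccc|}
\multicolumn{1}{c}{row}&\multicolumn{4}{c}{schedule}\\ \cline{2-5}
5&$J_1$&$\cdot$&$\cdot$&$J_3$\\
4&$J_1$&$J_2$&$J_2$&$\cdot$\\
3&$J_1$&$\cdot$&$\cdot$&$J_3$\\
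2&$J_1$&$J_2$&$J_2$&$J_5$\\
1&$J_1$&$J_4$&$J_4$&$J_3$\\
0&$J_1$&$J_2$&$J_2$&$\cdot$\\ \cline{2-5}
\end{tabular}
\qquad$\longrightarrow$\qquad
\begin{tabular}{c|cccc|c}
\multicolumn{1}{c}{height}&\multicolumn{4}{c}{packing}&from row\\ \cline{2-5}
5&$R_1$&$\cdot$&$\cdot$&$R_3$&5\\
4&$R_1$&$\cdot$&$\cdot$&$R_3$&3\\
3&$R_1$&$R_4$&$R_4$&$R_3$&1\\
2&$R_1$&$R_2$&$R_2$&$\cdot$&4\\
1&$R_1$&$R_2$&$R_2$&$R_5$&2\\
0&$R_1$&$R_2$&$R_2$&$\cdot$&0\\ \cline{2-5}
\end{tabular}
\caption{One permutation of the rows turns every job into a rectangle. Dots mark
idle time and empty space.}
\label{fig:example}
\end{figure}

\subsection{Row Permutation and Equivalence of the Two Problems}
\label{sec:equivalence}

The following is Theorem~1 of \cite{grus2024}. The operators $\flip$ and $\Bf$
are recalled right after the statement.

\begin{theorem}\label{thm:main}
For every instance $I$, the formulas
\begin{equation}
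x_i=u_i,\qquad y_i=h_i\cdot\flip(v_i,\alpha_i,\bb)\qquad(1\le i\le n)
\label{eq:forward}
\end{equation}
define a bijection from the feasible aligned schedules of $I$ onto the feasible
height-divisible packings of $\phi(I)$. Its inverse is given by
\begin{equation}
u_i=x_i,\qquad v_i=\flip\bigl(y_i/h_i,\alpha_i,\Bf(\bb,\alpha_i)\bigr)
\qquad(1\le i\le n).
\label{eq:backward}
\end{equation}
In particular, \eqref{eq:forward} applies to every feasible schedule once the
time origin is moved to a start of $J_f$.
\end{theorem}

Each $v\in[B_k]$ has a unique expansion $v=\sum_{t=1}^k d_tB_{t-1}$ with digits
$d_t\in[b_t]$. Define
\[
\Bf(\bb,k)=(b_k,\dots,b_1,b_{k+1},\dots,b_{r-1}),\qquad
\flip(v,k,\bb)=\sum_{t=1}^k d_t\,b_{t+1}\cdots b_k .
\]
Thus $\flip(v,k,\bb)$ is the element of $[B_k]$ whose digits in the base
$\Bf(\bb,k)$ are those of $v$ in reverse order. Reversing twice restores both
the digits and the base. Hence $\flip(\cdot,k,\bb)$ is a permutation of $[B_k]$
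with inverse $\flip(\cdot,k,\Bf(\bb,k))$.

The row permutation is the reversal of all the digits,
$\rho=\flip(\cdot,r-1,\bb)$. Explicitly,
\[
m=\sum_{t=1}^{r-1}d_tB_{t-1}\in[H]\quad\longmapsto\quad
\rho(m)=\sum_{t=1}^{r-1}d_tH_t\in[H].
\]
The $k$ lowest digits of $m$ become the $k$ highest digits of $\rho(m)$. The
lemma expresses this as a formula.

\begin{lemma}\label{lem:rows}
For $m\in[H]$ and $0\le k<r$, we have
$\lfloor\rho(m)/H_k\rfloor=\flip(m\bmod B_k,k,\bb)$.
\end{lemma}

\begin{proof}
The digits of $m\bmod B_k$ are $d_1,\dots,d_k$, so the first $k$ terms of
$\rho(m)$ sum to $H_k\cdot\flip(m\bmod B_k,k,\bb)$. The other terms are
non-negative and sum to at most
$\sum_{t>k}(b_t-1)H_t=\sum_{t>k}(H_{t-1}-H_t)=H_k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The flips in \eqref{eq:forward} and \eqref{eq:backward} are mutually inverse
permutations of $[B_{\alpha_i}]$. These formulas therefore match all aligned
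schedules one-to-one with all height-divisible packings, feasible or not. Take a
matched pair, and consider the bijection
\[
\Psi:[0,wH)\to[0,w)\times[H],\qquad
\Psi(u+mw)=(u,\rho(m))\qquad(0\le u<w,\ m\in[H]).
\]
For each job $J_i$ and each $m\in[H]$, the injectivity of flip,
Lemma~\ref{lem:rows}, and \eqref{eq:forward} give
\[
m\bmod B_{\alpha_i}=v_i
\iff\lfloor\rho(m)/h_i\rfloor=y_i/h_i
\iff y_i\le\rho(m)<y_i+h_i .
\]
Since also $x_i=u_i$, comparing \eqref{eq:S} with \eqref{eq:R} shows that
$\Psi(S_i)=R_i$. As $\Psi$ is a bijection, the sets $S_i$ are pairwise disjoint
if and only if the sets $R_i$ are. So the schedule is feasible if and only if
the packing is.
\end{proof}

The job $J_f$ was needed only to align the schedule. The proof therefore also
covers the setting of \cite{hanen2020}, in which $w$ may be a proper divisor of
the least period and alignment is assumed.

\section{CONCLUSION}
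\label{sec:conclusion}

We reproved the equivalence between the single-machine $PSP$ with harmonic
periods and $HD2D$ packing, including the explicit formulas in both directions.
The map $\Psi$ depends only on $w$ and $\bb$, and it carries the time occupied
by each job of an aligned schedule onto the corresponding rectangle. This one
fact replaces the two collision criteria and the two flip calculations of the
earlier proofs. It also shows that the reordering of rows, used in
\cite{grus2024} as an illustration, is valid for every instance.

\end{document}
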